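# Compressed CSI Acquisition With Support Information of Unknown Accuracy: How Much Training Does a Convex Penalty Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A receiver that holds an estimate of the channel support can shorten downlink training by weighted ℓ₁ minimization, but the best weights depend on the accuracy of the estimate. We ask what a single convex penalty can achieve when this accuracy is unknown. We use the noiseless real block-sparse Gaussian model of Shen, Zhang, Alsusa and Letaief, fix the penalty before the pilots are drawn, and measure training by half the statistical dimension at the worst channel of each accuracy. For M antennas, two results hold to within 2 ln M + 2 pilots. First, at any two accuracy levels, every convex penalty is matched at both by one sorted ℓ₁ penalty whose weights are clipped means of Rayleigh order statistics. This determines the optimal tradeoff between the two levels. Second, if the numbers of nonzero entries inside and outside the estimate vary over ranges that satisfy an explicit width condition, then one weighted ℓ₁ penalty matches any given convex penalty over the whole range. A large-array example shows that the width condition cannot be removed.**

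***Index Terms*—Massive MIMO, channel estimation, FDD, partial support information, convex regularization, sorted ℓ₁ norm, phase transition, converse bound.**

## I. Introduction

Downlink training limits the efficiency of frequency-division duplexing (FDD) massive MIMO. Angular sparsity reduces this cost, and uplink observations can reduce it further by predicting which angular bins are active. Shen, Zhang, Alsusa and Letaief [1] give the predicted bins zero weight in an ℓ₁ program. They bound the training length as a function of the fraction α of correct predictions, find that inaccurate predictions can do harm, and call for a method that copes with unreliable predictions.

If α is known, the weights can be tuned to it. A receiver with unreliable predictions, however, will seldom know α. Each penalty then produces a curve of training length against accuracy, and an improvement at one accuracy may be paid for at another. A nonseparable penalty might avoid this conflict, because its effective weights can respond to the number of active bins. We determine how far this is possible for any two accuracy levels, and for whole ranges of accuracy that are not too wide.

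### A. Related Works

Recovery with a partially known support was studied in [3], [4]. Optimal weights for a known accuracy were obtained in [5]–[7]. The block-sparse case, including the sensitivity of the weights to an inaccurate prior, is treated in [8]. These works optimize within the family of weighted norms, so they leave open whether a different penalty has a better training curve.

The closest work on optimizing over all convex penalties is that of Traonmilin, Gribonval and Vaiter [9]. They mention the worst-case statistical dimension as a possible criterion, and prove optimality results for criteria based on restricted isometry. Like them, we replace a penalty by the gauge of a sublevel set. Barriers for convex penalties under one known signal distribution are proved in [10], [11]. We know of no earlier determination of the training tradeoff between accuracy levels over all convex penalties.

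Sorted ℓ₁ norms with quantile weights are due to [12]. Their adaptivity to unknown sparsity is shown in [13], and their weights are optimized for a known prior in [14]. We borrow from [15] the idea of describing a dual ball by its squared moduli.

### B. Contributions

The results concern the model of Section II, and both are sharp to within $2\ln M+2$ pilots.

1) For any two accuracy levels, Theorem 2 reduces the search over all convex penalties to a family with three parameters inside the support estimate and three outside. No symmetry, separability or homogeneity is assumed of the competing penalty.

2) Under the width condition (7), Theorem 3 shows that weighted ℓ₁ minimization already gives every achievable training curve.

For large arrays, Corollaries 4 and 5 turn these theorems into explicit prices for not knowing α.

### C. Organization and Notations

Section II defines the training length, and Section III describes the candidate penalties. Section IV states the converse theorems, which Section V evaluates for large arrays. Section VI concludes. Proofs are in the appendices.

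*Notations:* $\mathbb C^M$ carries the real inner product $\langle v,x\rangle=\Re(v^Hx)$ and the Euclidean norm $\|\cdot\|$. We write $z_+=\max(z,0)$. Empty sums are zero.

## II. System Model

### A. Channels and Partial Support Information

Let $x\in\mathbb C^M$ be the angular channel, with $s\ge1$ nonzero entries. The receiver knows a set $\widehat T$ of size $\hat s$, where $1\le\hat s<M$. This set splits the bins into two *classes*, $I_1=\widehat T$ and $I_2=\widehat T^c$, of sizes $n_1=\hat s$ and $n_2=M-\hat s$.

The *type* of $x$ is $\mathbf k=(k_1,k_2)$, where $k_c$ counts its nonzero entries in $I_c$. Accuracy α corresponds to the type $(\alpha\hat s,\ s-\alpha\hat s)$.

### B. Training Length of a Penalty

As in problem (𝒫3) of [1], $N$ pilots are modeled by a real $2N\times2M$ matrix $A$ with i.i.d. centered Gaussian entries, acting on $\mathbb C^M\cong\mathbb R^{2M}$. The agreement of this model with complex Gaussian pilots is checked numerically in [1]. We neither prove nor use that agreement.

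A *penalty* is any convex function $f:\mathbb C^M\to\mathbb R$. It may depend on $\widehat T$ and on the set of possible types, but not on $A$ or the observations. The receiver minimizes $f(z)$ subject to $Az=Ax$.

*Definition:* Let $\mathsf N(f,x)$ be the cone of vectors $v$ such that $\langle v,z-x\rangle\le0$ whenever $f(z)\le f(x)$. For $g\sim\mathcal{CN}(0,I_M)$, put

$$N(f,x)=\mathbb E\operatorname{dist}^2(g,\mathsf N(f,x)),\qquad N_f(\mathbf k)=\sup_{x\text{ of type }\mathbf k}N(f,x).\tag{1}$$

The number $N(f,x)$ is half the statistical dimension of the descent cone, and it locates the phase transition. Specifically, let $\eta\in(0,1)$ and $b=2\sqrt{M\ln(4/\eta)}$. By [2, Theorem II], recovery succeeds with probability at least $1-\eta$ if $N\ge N(f,x)+b$, and with probability at most $\eta$ if $N\le N(f,x)-b$.

## III. Penalties Using Partial Support Information

### A. Weighted ℓ₁ Minimization

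For a scalar $g\sim\mathcal{CN}(0,1)$ and $t\ge0$, let

$$\varphi(t)=\mathbb E(|g|-t)_+=\int_t^\infty e^{-u^2}du,\qquad \psi(t)=\mathbb E(|g|-t)_+^2=e^{-t^2}-2t\varphi(t).$$

Define

$$\Delta_t(\rho)=\rho(1+t^2)+(1-\rho)\psi(t),\qquad \Delta(\rho)=\inf_{t\ge0}\Delta_t(\rho).$$

For $0<\rho\le1$, the minimizer $t(\rho)$ solves $\rho t=(1-\rho)\varphi(t)$ and is strictly decreasing in ρ.

For the penalty $f_w(x)=w_1\|x_{I_1}\|_1+w_2\|x_{I_2}\|_1$ with $w_c\ge0$, the standard training estimate is

$$R_{\mathbf k}(w)=\inf_{\tau\ge0}\sum_{c=1}^2n_c\Delta_{\tau w_c}(k_c/n_c).\tag{2}$$

The choice $w=(0,1)$ gives half of the bound in [1, Proposition 8]. Tuning $w$ to the type gives the benchmark

$$N^*(\mathbf k)=n_1\Delta(k_1/n_1)+n_2\Delta(k_2/n_2).$$

### B. Sorted ℓ₁ Minimization With Clipped Weights

A *weight profile* λ consists of two nonnegative, nonincreasing sequences $\lambda_c=(\lambda_{c,j})_{j\le n_c}$. It defines the convex penalty

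$$f_\lambda(x)=\sum_{c,j}\lambda_{c,j}|x|_{c,(j)},$$

where $|x|_{c,(j)}$ is the $j$th largest modulus in class $c$. Constant sequences give $f_w$.

Let $a_{j,n}$ be the mean of the $j$th largest modulus among $n$ independent $\mathcal{CN}(0,1)$ variables. For a single class with weight sequence ν, put

$$C_{n,k}(\nu)=k+\sum_{j\le k}\nu_j^2+\sum_{j=1}^{n-k}(a_{j,n-k}-\nu_{k+j})_+^2,\tag{3}$$

and for a profile put

$$J_{\mathbf k}(\lambda)=\inf_{\tau>0}\sum_{c=1}^2C_{n_c,k_c}(\tau\lambda_c).\tag{4}$$

*Lemma 1:* Every profile satisfies $N_{f_\lambda}(\mathbf k)\le J_{\mathbf k}(\lambda)+2\ln M+1$. For constant weights,

$$N_{f_w}(\mathbf k)\le R_{\mathbf k}(w)\le J_{\mathbf k}(w)+2\ln M+1.$$

*Proof:* See Appendix A. ■

Given two types $\mathbf k,\mathbf k'$, let $m_c=\min(k_c,k'_c)$. We call a profile *clipped* if there are $0\le t_c\le u_c$ and $\kappa_c\ge0$ such that

$$\lambda_{c,j}=\begin{cases}u_c,&j\le m_c,\\ \min\{u_c,\max\{t_c,\ \kappa_c\,a_{j-m_c,\,n_c-m_c}\}\},&j>m_c.\end{cases}\tag{5}$$

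## IV. Phase Transition Analysis

The first theorem places no restriction on the dimensions or on the two types.

*Theorem 2:* For every penalty $f$ and any two types $\mathbf k,\mathbf k'$, there is a clipped profile λ with

$$J_{\mathbf k}(\lambda)\le N_f(\mathbf k)+\tfrac12,\qquad J_{\mathbf k'}(\lambda)\le N_f(\mathbf k')+\tfrac12.\tag{6}$$

Consequently, $N_{f_\lambda}\le N_f+2\ln M+2$ at both types.

*Proof:* See Appendix B. ■

The pairs $(J_{\mathbf k}(\lambda),J_{\mathbf k'}(\lambda))$, with λ as in (5), therefore trace the optimal tradeoff between the two accuracies.

The difficulty is that a general $f$ can present different effective weights at different channels. The hard channels for the two types must force $f$ to use compatible weights. We obtain suitable mixtures of hard channels by a separation argument on the squared moduli of dual vectors.

To treat many types at once, define $\beta(0)=0$ and

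$$\beta(\rho)=\rho+(1-\rho)e^{-t(\rho)^2},\qquad 0<\rho\le1.$$

This function is increasing, since $1-\beta(\rho)=(1-\rho)(1-e^{-t(\rho)^2})$.

*Theorem 3:* Let $\mathcal K$ be a nonempty set of types, and let $k_c^-$ and $k_c^+$ be the least and greatest values of $k_c$ on $\mathcal K$. Suppose that each class satisfies

$$k_c^+=k_c^-\qquad\text{or}\qquad k_c^++1\le n_c\,\beta(k_c^-/n_c).\tag{7}$$

Then for every penalty $f$ there is a single pair of weights $w$ such that

$$N_{f_w}(\mathbf k)\le R_{\mathbf k}(w)\le N_f(\mathbf k)+2\ln M+2\qquad\text{for all }\mathbf k\in\mathcal K.$$

*Proof:* See Appendix C. ■

Both α and $s$ may vary over $\mathcal K$. When $\mathcal K$ is a single type, the theorem confirms that $N^*$ is the right benchmark for a known accuracy.

Condition (7) allows substantial uncertainty, as the following values, rounded down, show.

| ρ | 0.05 | 0.1 | 0.2 | 0.4 | 0.5 | 0.6 |
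|---|---|---|---|---|---|---|
| β(ρ) | 0.24 | 0.39 | 0.59 | 0.83 | 0.90 | 0.95 |

For example, (7) holds when $s=\hat s=M/5$, $M\ge100$ and $0.5\le\alpha\le0.8$.

## V. Results for Large Arrays

In this section $\sigma=s/\hat s$ is fixed, $M/\hat s\to\infty$ and $\hat s/\ln M\to\infty$. Penalties may depend on the dimensions. For accuracies with $\alpha\hat s$ an integer, define the normalized excess training

$$r_f(\alpha)=\frac{N_f(\mathbf k)-N^*(\mathbf k)}{\hat s},\qquad \mathbf k=(\alpha\hat s,\ s-\alpha\hat s).$$

If also $\hat s/\sqrt M\to\infty$, the transition window quoted in Section II is negligible on this scale. The decimals below are evaluations of the formulas.

### A. Accuracy Known to Lie in an Interval

*Corollary 4:* Fix $0<\alpha_1<\alpha_2<\min\{\beta(\alpha_1),\sigma\}$. For every penalty $f$ there is $\alpha_0\in[\alpha_1,\alpha_2]$ such that

$$r_f(\alpha)\ge\Delta_{t(\alpha_0)}(\alpha)-\Delta(\alpha)-o(1),\tag{8}$$

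uniformly in $f$ and in $\alpha\in[\alpha_1,\alpha_2]$. For each $\alpha_0$, a weighted ℓ₁ penalty has excess at most $\Delta_{t(\alpha_0)}(\alpha)-\Delta(\alpha)+o(1)$ throughout the interval. Moreover, $\inf_f\max_\alpha r_f(\alpha)$ converges to the largest gap between Δ and its chord over $[\alpha_1,\alpha_2]$, and this gap is positive.

*Proof:* See Appendix D. ■

The function $\Delta_{t(\alpha_0)}$ is the tangent to the concave curve Δ at $\alpha_0$. A convex penalty can thus follow a tangent of the benchmark, but it cannot follow the benchmark itself.

For $\alpha\in[0.4,0.8]$ and $s=\hat s$, the zero-weight curve of [1] exceeds $N^*$ by up to $(1-\Delta(0.4))\hat s\approx0.29\hat s$. The least worst-case excess of any convex penalty is about $0.035\hat s$.

### B. A Support Estimate That Is Entirely Right or Entirely Wrong

*Corollary 5:* Let $\sigma>1$, and suppose that $r_f(0)\to r_0$ and $r_f(1)\to r_1$, with both limits finite. Then $r_0,r_1\ge0$ and

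$$\sqrt{r_0}+\sqrt{r_1}\ge1.\tag{9}$$

Clipped profiles attain every pair for which equality holds. Weighted ℓ₁ penalties obey the further bound $r_0\ge\psi(\sqrt{r_1})$, which is strictly stronger than (9) when $0<r_1\le1$.

*Proof:* See Appendix D. ■

In this example the zero-weight curve has worst-case excess $\hat s$. Weighted ℓ₁ minimization cannot reduce it below about $0.309\hat s$, whereas the convex optimum is $\hat s/4$. Hence Theorem 3 is false without a condition such as (7).

## VI. Conclusions

In the noiseless real Gaussian model, we have determined to within $2\ln M+2$ pilots how far a change of convex penalty can improve the worst-case training curve of [1] at any two accuracies. Under (7), the same holds for the entire curve, and adjusting one weight ratio captures all of the available improvement.

For three or more types that violate (7), Theorem 2 still gives a converse for each pair, but we have not determined the full achievable region. Receivers that choose the penalty after seeing the data, such as reweighted ℓ₁ minimization, lie outside our converses.

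## Appendix A: Proof of Lemma 1

Let $G_j$ be the $j$th largest of $n$ independent complex Gaussian moduli. By Rényi's representation [16], $X=G_j^2$ has the law of $\sum_{i=j}^nE_i/i$, where the $E_i$ are independent standard exponential variables. Hence

$$\operatorname{Var}G_j\le\mathbb E\big(\sqrt X-\sqrt{\mathbb EX}\big)^2\le\frac{\operatorname{Var}X}{\mathbb EX}\le\frac1j.$$

It follows that

$$\sum_j\operatorname{Var}G_j\le1+\ln n,\qquad a_{j,n}^2\ge\sum_{i=j+1}^n\frac1i\ge\ln\frac{n+1}{j+1}.\tag{10}$$

Let $x$ have type $\mathbf k$, and fix $\tau>0$. Construct $v$ in each class as follows.

- At the $j$th largest nonzero entry of $x$, give $v$ the phase of $x$ and modulus $\tau\lambda_{c,j}$.
- At the $j$th largest entry of $g$ off the support of $x$, give $v$ the phase of $g$ and modulus $\min(a_{j,n_c-k_c},\ \tau\lambda_{c,k_c+j})$.

Then $\langle v,x\rangle=\tau f_\lambda(x)$, and rearrangement gives $\langle v,z\rangle\le\tau f_\lambda(z)$ for all $z$. Thus $v\in\mathsf N(f_\lambda,x)$.

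The expectation $\mathbb E\|g-v\|^2$ equals $\sum_cC_{n_c,k_c}(\tau\lambda_c)$ plus the variances of the off-support order statistics. By (10), these variances total at most $2+\ln(n_1n_2)\le2\ln M+1$. This proves the first claim.

For constant weights, use the off-support moduli $\min(|g_i|,\tau w_c)$ instead. This gives $N_{f_w}(\mathbf k)\le R_{\mathbf k}(w)$. Finally, with $a_j=\mathbb EG_j$ and $T\ge0$,

$$(a_j-T)_+^2\le\mathbb E(G_j-T)_+^2\le\mathbb E(G_j-\min(a_j,T))^2=\operatorname{Var}G_j+(a_j-T)_+^2.$$

Summing, and writing $T$ also for the constant sequence, we obtain

$$C_{n,k}(T)\le n\Delta_T(k/n)\le C_{n,k}(T)+1+\ln n.\tag{11}$$

This gives the remaining inequality. ■

## Appendix B: Proof of Theorem 2

We use three properties of (3) and (4).

**(P1) Monotonicity.** For every τ, the cost $C_{n,k}(\tau\nu)$ does not increase when $\sum_{j\le k}\nu_j^2$ is lowered or the entries beyond $k$ are raised.

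**(P2) Convexity in squared weights.** For $a,\tau\ge0$, the function $\gamma\mapsto(a-\tau\sqrt\gamma)_+^2$ is convex. Its tangent inequality, for $b>0$ and $\nu\ge0$, is

$$(a-\tau\nu)_+^2\ge(a-\tau b)_+^2-\tau(a/b-\tau)_+(\nu^2-b^2).\tag{12}$$

**(P3) Convex sublevel sets.** The function $\gamma\mapsto J_{\mathbf k}(\sqrt\gamma)$ has convex sublevel sets, both strict and nonstrict. This follows from (P2), because for $\tau,\tau'>0$ any convex combination of γ and γ′ is a positive multiple of a convex combination of $\tau^2\gamma$ and $\tau'^2\gamma'$.

Also, letting $\tau\to0$ shows that $J_{\mathbf k}(\lambda)\le J_{\mathbf k}(0)\le M$.

### Step 1: Hard channels for one type

The set $B=\{z:f(z)\le f(0)+1\}$ is closed and convex, with $0$ in its interior. Its polar $K$ is compact and convex, and

$$B=\{z:h(z)\le1\},\qquad h(z)=\max_{v\in K}\langle v,z\rangle.$$

Suppose $h(x)>0$. Then $\bar x=x/h(x)$ lies on the boundary of $B$, so $f(\bar x)=f(0)+1$. Therefore $\mathsf N(f,\bar x)$ is the normal cone of $B$ at $\bar x$, namely

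$$\mathsf N(f,\bar x)=\mathbb R_+\{v\in K:\langle v,x\rangle=h(x)\}.\tag{13}$$

Let $\gamma(v)$ list the squared moduli of $v$ in nonincreasing order within each class. Put $\Gamma=\operatorname{conv}\{\gamma(v):v\in K\}$, which is compact.

*Lemma 6:* Let $y_{c,j}$, $j\le k_c$, be positive and nonincreasing in $j$. Suppose that the functional

$$\ell(\gamma)=\sum_c\sum_{j\le k_c}y_{c,j}\gamma_{c,j}$$

has a positive maximum on Γ. Then some maximizer $\bar\gamma\in\Gamma$ satisfies $J_{\mathbf k}(\sqrt{\bar\gamma})\le N_f(\mathbf k)+\frac12$.

*Proof:* Choose $v^*\in K$ maximizing $\ell(\gamma(v))$. Let $S$ consist of the positions of its $k_c$ largest moduli in each class. Write $p=v^*_S\ne0$, and let $y_i$ be the weight that $i\in S$ receives from its rank.

For every $v\in K$, rearrangement and maximality give

$$\sum_{i\in S}y_i|v_i|^2\le\ell(\gamma(v))\le\sum_{i\in S}y_i|p_i|^2.$$

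Define $x_i=y_ip_i$ on $S$ and $x_i=0$ elsewhere. By Cauchy–Schwarz and its equality case, $h(x)=\sum_{i\in S} y_i|p_i|^2>0$, and the face in (13) is

$$F=\{v\in K:v_S=p\}.$$

Every $v\in F$ contains the entries of $p$, so $\gamma_{c,j}(v)\ge\gamma_{c,j}(v^*)$ for $j\le k_c$. Maximality and positivity of $y$ force equality. Thus the remaining values $\gamma_{c,k_c+j}(v)$ are exactly the sorted squared moduli of $v$ on $I_c\setminus S$.

Some entries of $p$ may vanish, so approximate $x$ by vectors $x^{(r)}$ with support exactly $S$. Their normalized versions $\bar x^{(r)}$ have type $\mathbf k$ and converge to $\bar x$. A limit of normals to $B$ at $\bar x^{(r)}$ is normal to $B$ at $\bar x$. Hence

$$\operatorname{dist}(g,\mathsf N(f,\bar x))\le\liminf_r\operatorname{dist}(g,\mathsf N(f,\bar x^{(r)})),$$

and Fatou's lemma gives $N(f,\bar x)\le N_f(\mathbf k)$.

Write the projection of $g$ onto $\mathbb R_+F$ as $\tau v$, with $\tau\ge0$ and $v\in F$. Take $v=v^*$ when $\tau=0$. Let $\zeta=\langle g_S,p\rangle/\|p\|$, which has mean $0$ and variance $1/2$. Let $G_{c,j}$ be the sorted moduli of $g$ on $I_c\setminus S$. Rearrangement gives

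$$\|g-\tau v\|^2\ge\|g_S\|^2-\zeta^2+(\zeta-\tau\|p\|)^2+\sum_{c,j}\Big(G_{c,j}-\tau\sqrt{\gamma_{c,k_c+j}(v)}\Big)^2.$$

Put $\bar\tau=\mathbb E\tau$. It is finite because $\tau\le\|g\|/\|p\|$, and positive because the cone is nonzero. The average $\bar\gamma=\mathbb E[\tau\gamma(v)]/\bar\tau$ belongs to Γ. It has the same first $k_c$ entries as $\gamma(v^*)$ in each class, so it maximizes ℓ.

Cauchy–Schwarz gives $\mathbb E[\tau\sqrt{\gamma(v)}]\le\bar\tau\sqrt{\bar\gamma}$ entrywise. Taking expectations above and applying Jensen's inequality to the last two terms yields

$$N(f,\bar x)\ge k_1+k_2-\tfrac12+\bar\tau^2\|p\|^2+\sum_{c,j}\Big(a_{j,n_c-k_c}-\bar\tau\sqrt{\bar\gamma_{c,k_c+j}}\Big)_+^2.$$

The right side is at least $J_{\mathbf k}(\sqrt{\bar\gamma})-\frac12$. ■

### Step 2: Penalties that ignore a class

Let $b_c=\max\{|v_i|^2:v\in K,\ i\in I_c\}$. If $b_c=0$, then $B$ contains $\mathbb C^{I_c}$. A finite convex function that is bounded above on a subspace is invariant under translation by it. Thus $f$ ignores class $c$, and $N(f,x)\ge n_c$ for every $x$.

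If $b_1=b_2=0$, then $f$ is constant, $N_f=M$, and (6) is trivial.

Suppose that $b_1=0<b_2$; the other case is symmetric. We claim that the constant weights $w=(0,1)$ satisfy (6) at every type. If $k_2=0$, then $J_{\mathbf k}(w)\le n_1\le N_f(\mathbf k)$. If $k_2\ge1$, Lemma 6 gives a profile $\bar\gamma$ that vanishes on class 1. By (P1), its second sequence can be replaced by the constant $\bar\gamma_{2,k_2}$. The result is a nonnegative multiple of $w$, which proves the claim.

From now on, assume that $b_0=\min(b_1,b_2)>0$.

### Step 3: Compatible profiles for the two types

Let $E_{\mathbf k}(\gamma)=\sum_c\sum_{j\le k_c}\gamma_{c,j}$, and define

$$\mathcal G_{\mathbf k}=\{\gamma\in\Gamma:\ E_{\mathbf k}(\gamma)\ge b_0,\ \ J_{\mathbf k}(\sqrt\gamma)\le N_f(\mathbf k)+\tfrac12\}.$$

This set is convex by (P3). It is also compact. Indeed, when $E_{\mathbf k}\ge b_0$, the infimum in (4) may be taken over $0\le\tau^2\le M/b_0$, which makes $J_{\mathbf k}(\sqrt\gamma)$ continuous there.

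The maximizer supplied by Lemma 6 lies in $\mathcal G_{\mathbf k}$, because

$$y_{\max}E_{\mathbf k}(\bar\gamma)\ge\ell(\bar\gamma)\ge y_{\max}b_0.$$

We claim that there are $\gamma\in\mathcal G_{\mathbf k}$ and $\gamma'\in\mathcal G_{\mathbf k'}$ such that, in both classes,

$$\sum_{j\le i}(\gamma_{c,j}-\gamma'_{c,j})\ge0\quad(1\le i\le k_c),\qquad \sum_{j\le i}(\gamma'_{c,j}-\gamma_{c,j})\ge0\quad(1\le i\le k'_c).\tag{14}$$

Suppose not. The vectors of left sides in (14) then form a compact convex set disjoint from the nonnegative orthant. By separation, some nonnegative combination of the left sides is strictly negative throughout $\mathcal G_{\mathbf k}\times\mathcal G_{\mathbf k'}$. Compactness allows us to make every coefficient positive.

After the sums are exchanged, this combination reads

$$\ell(\gamma-\gamma')+\ell'(\gamma'-\gamma),$$

where ℓ and ℓ′ are functionals as in Lemma 6 for $\mathbf k$ and $\mathbf k'$. Take γ and γ′ to be the maximizers given by that lemma. Both belong to Γ, so both terms are nonnegative. This contradiction proves (14).

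### Step 4: Merging the profiles

Work in one class and omit its index. By symmetry, assume that $k\le k'$. Put $\theta=\gamma'_{\max(k',1)}$ and $\gamma''_j=\max(\gamma_j,\theta)$.

For $i\le k'$, let $i_0$ count the indices $j\le i$ with $\gamma_j>\theta$. The second part of (14), applied at $i_0$, gives

$$\sum_{j\le i}\gamma''_j=\sum_{j\le i_0}\gamma_j+(i-i_0)\theta\le\sum_{j\le i}\gamma'_j.$$

At $i=k'$, this bounds the sum of the first $k'$ entries of γ″ by that of γ′. At $i=k$, together with the first part of (14), it bounds the sum of the first $k$ entries of γ″ by that of γ.

Moreover, $\gamma''_j\ge\gamma_j$ for all $j$, and $\gamma''_j\ge\theta\ge\gamma'_j$ for $j>k'$. Apply this construction in both classes. By (P1), the single profile $\sqrt{\gamma''}$ satisfies (6).

### Step 5: Clipping

Again work in one class with $k\le k'$. Put $\nu=\sqrt{\gamma''}$, $u=\nu_{\max(k,1)}$ and $t=\nu_{\max(k',1)}$. Write $a_j=a_{j,n-k}$.

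On the block $k<j\le k'$ we have $t\le\nu_j\le u$. By continuity, we can choose κ in (5) so that

$$\sum_{k<j\le k'}\lambda_j^2=\sum_{k<j\le k'}\nu_j^2.\tag{15}$$

We also have $\lambda_j\le\nu_j$ for $j\le k$ and $\lambda_j\ge\nu_j$ for $j>k'$. Thus (P1) gives $C_{n,k'}(\tau\lambda)\le C_{n,k'}(\tau\nu)$ for every τ.

For $C_{n,k}$, only the terms in the block remain to be compared. If $\kappa=0$ or $u=0$, the two sequences agree there. Otherwise put

$$q_j=\tau(a_{j-k}/\lambda_j-\tau)_+,\qquad q=\tau(1/\kappa-\tau)_+.$$

There are three cases.

- If neither clip is active, then $q_j=q$.
- If the upper clip is active, then $q_j\ge q$ and $\nu_j\le\lambda_j$.
- If the lower clip is active, then $q_j\le q$ and $\nu_j\ge\lambda_j$.

In every case $(q_j-q)(\nu_j^2-\lambda_j^2)\le0$. By (15), the sum of $q_j(\nu_j^2-\lambda_j^2)$ over the block is at most zero. Inequality (12) now gives $C_{n,k}(\tau\lambda)\le C_{n,k}(\tau\nu)$.

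The clipped profile therefore satisfies (6), and Lemma 1 gives the final assertion of the theorem. ■

## Appendix C: Proof of Theorem 3

We first show that sorting has no advantage in a class that satisfies the width condition.

*Lemma 7:* Let $0\le k\le l\le n$, with either $k=l$ or $l+1\le n\beta(k/n)$. For any nonnegative, nonincreasing sequence ν and any $\tau,\tau'>0$, there is a constant $T\ge0$ such that

$$C_{n,k}(\tau T)\le C_{n,k}(\tau\nu),\qquad C_{n,l}(\tau'T)\le C_{n,l}(\tau'\nu).$$

*Proof:* If $k=l$, take $T=\nu_{\max(k,1)}$ and use (P1).

Otherwise $1\le k<l$. Rescale so that $\tau=1$, and write $d=l-k$ and $a_j=a_{j,n-k}$. The convex function $T\mapsto C_{n,k}(T)$ is minimized at the unique solution $t_*$ of

$$\sum_j(a_j-t_*)_+=kt_*.$$

By Jensen's inequality, $\sum_j(a_j-T)_+\le(n-k)\varphi(T)$, so $t_*\le t(k/n)$. The hypothesis says that $d+1\le(n-k)e^{-t(k/n)^2}$. Together with (10), this gives

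$$a_d\ge t(k/n)\ge t_*.\tag{16}$$

Let $\bar t=(l^{-1}\sum_{j\le l}\nu_j^2)^{1/2}$. By (P1), every $T\in[\nu_l,\bar t]$ satisfies the required inequality for $l$. It remains to choose such a $T$ that also works for $k$.

*Case $t_*\le\bar t$.* Take $T=\max(t_*,\nu_l)$. This constant minimizes $C_{n,k}$ on $[\nu_l,\infty)$, which contains $\nu_k$. Hence $C_{n,k}(T)\le C_{n,k}(\nu_k)\le C_{n,k}(\nu)$, the last step by (P1).

*Case $\bar t<t_*$.* Take $T=\bar t$. If $\bar t=0$, then $\nu=0$ and there is nothing to prove. Otherwise define

$$e_j=(a_j/\bar t-1)_+,\qquad b=\frac1l\Big(\sum_je_j-k\Big).$$

Since $\bar t<t_*$, we have $b\ge0$.

By (16), the function $z\mapsto dz+\sum_j(a_j-z)_+$ is nonincreasing on $[0,t_*]$. Its values at $\bar t$ and $t_*$ are $l(1+b)\bar t$ and $lt_*$. Therefore $(1+b)\bar t\ge t_*$. The equation for $t_*$ then implies $\sum_j(e_j-b)_+\le k(1+b)$, and consequently

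$$\sum_{j\le i}e_j\le k+b(k+i)\qquad\text{for every }i.\tag{17}$$

The sequence $z_j=\nu_j^2-\bar t^2$ is nonincreasing, and $\sum_{j\le l}z_j=0$. Apply (12) and add the zero term $b\sum_{j\le l}z_j$. This gives

$$C_{n,k}(\nu)-C_{n,k}(\bar t)\ge\sum_{j=1}^nq_jz_j,\qquad q_j=\mathbf 1_{j\le k}+b\,\mathbf 1_{j\le l}-e_{j-k}\mathbf 1_{j>k}.$$

Let $Q_i=\sum_{j\le i}q_j$. These partial sums are positive for $i\le k$, and nonnegative for $k<i\le l$ by (17). For $i\ge l$ they are nonincreasing and end at $Q_n=k+bl-\sum_je_j=0$. Summation by parts gives

$$\sum_jq_jz_j=\sum_{i<n}Q_i(z_i-z_{i+1})\ge0.$$

This proves the lemma. ■

To prove the theorem, define for each $\mathbf k\in\mathcal K$

$$W_{\mathbf k}=\{\xi\in[0,1]:\ J_{\mathbf k}(\sqrt\xi,\sqrt{1-\xi})<N_f(\mathbf k)+1\},$$

where the two arguments denote constant weights. By (P3), each $W_{\mathbf k}$ is an interval.

Take any $\mathbf k,\mathbf k'\in\mathcal K$. Theorem 2 supplies a profile and two positive scales at which the costs are below $N_f(\mathbf k)+1$ and $N_f(\mathbf k')+1$. Since β is increasing, (7) lets us apply Lemma 7 in each class. We obtain constant weights that satisfy both strict bounds.

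If these weights are not both zero, normalizing them gives a point of $W_{\mathbf k}\cap W_{\mathbf k'}$. If both are zero, then both intervals equal $[0,1]$, because $J_{\mathbf k}(w)\le J_{\mathbf k}(0)$ for all $w$.

The finitely many intervals $W_{\mathbf k}$ thus intersect pairwise. By Helly's theorem on the line, they have a common point. Lemma 1, applied to the corresponding weights, completes the proof. ■

## Appendix D: Proofs of Corollaries 4 and 5

Put $L=\ln(M/\hat s)$. In both corollaries, $k_2/\hat s$ lies between fixed positive constants. We first show that class 2 fixes the scale of the weights:

$$n_2\Delta_T(k_2/n_2)\le n_2\Delta(k_2/n_2)+O(\hat s)\quad\Longrightarrow\quad T=(1+o(1))\sqrt L.\tag{18}$$

We have $e^{-(T+1)^2}\le\psi(T)\le e^{-T^2}$. Testing the threshold $\sqrt L$ gives $n_2\Delta(k_2/n_2)\le k_2L+O(\hat s)$. The hypothesis of (18) therefore implies both $T^2\le L+O(1)$ and $(n_2-k_2)\psi(T)=O(\hat sL)$. The second estimate gives $(T+1)^2\ge L-\ln L-O(1)$. This proves (18), uniformly over the types considered. In particular, $t(k_2/n_2)\sim\sqrt L$.

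Next, the bound $\varphi(t)\le e^{-t^2}/(2t)$ gives $\beta(\rho)\ge\rho(1+2t(\rho)^2)$. Hence class 2 eventually satisfies (7) in both corollaries.

### Proof of Corollary 4

Class 1 eventually satisfies (7), because $\alpha_2<\beta(\alpha_1)$. By Theorem 3 and $\ln M=o(\hat s)$, it suffices to prove (8) with $R_{\mathbf k}(w)$ in place of $N_f(\mathbf k)$.

Let $D(\alpha,t)=\Delta_t(\alpha)-\Delta(\alpha)$. Choose a constant $C$ that bounds $D$ on $[\alpha_1,\alpha_2]\times[t(\alpha_2),t(\alpha_1)]$. At accuracies where $R_{\mathbf k}(w)-N^*(\mathbf k)>C\hat s$, inequality (8) holds for every $\alpha_0$.

At any other accuracy, let τ attain (2), and put $T_c=\tau w_c$. The excess of each class is nonnegative, so each is at most $C\hat s$. Thus $T_1$ is bounded, and $T_2\sim\sqrt L$ by (18). It follows that $T_1=t+o(1)$, where $t=\sqrt L\,w_1/w_2$ does not depend on α. The normalized excess is therefore at least $D(\alpha,t)-o(1)$.

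Since $D(\alpha,\cdot)$ is convex with minimizer $t(\alpha)$, moving $t$ to the nearest point of $[t(\alpha_2),t(\alpha_1)]$ cannot increase it. That point is $t(\alpha_0)$ for some $\alpha_0\in[\alpha_1,\alpha_2]$, which proves (8).

For achievability, take $w=(t(\alpha_0),\sqrt L)$ and $\tau=t(k_2/n_2)/\sqrt L\to1$ in (2).

Finally, $\Delta'(\rho)=1+t(\rho)^2-\psi(t(\rho))$ is strictly decreasing, so Δ is strictly concave. If a tangent exceeds Δ by at most $r$ at both endpoints, then Δ exceeds its chord by at most $r$ throughout the interval. Conversely, the tangent parallel to the chord exceeds Δ by at most the largest gap between Δ and the chord. This identifies the minimax limit. ■

### Proof of Corollary 5

Apply Theorem 2 to the types $(0,s)$ and $(\hat s,s-\hat s)$. Choose positive scales $\tau_0,\tau_1$ at which the respective costs are below $N_f+1$. By Lemma 7, we may make the class-2 weights a constant $w_2$.

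Write ν for the class-1 weights and $a=(a_{j,\hat s})_{j\le\hat s}$. The class-1 costs at the two types are

$$\|(a-\tau_0\nu)_+\|^2\qquad\text{and}\qquad\hat s+\tau_1^2\|\nu\|^2.$$

Their benchmarks are $\hat s\Delta(0)=0$ and $\hat s\Delta(1)=\hat s$. By (11), each class-2 cost is at least its benchmark minus $o(\hat s)$. Hence

$$\hat sr_0\ge\|(a-\tau_0\nu)_+\|^2-o(\hat s),\qquad \hat sr_1\ge\tau_1^2\|\nu\|^2-o(\hat s).\tag{19}$$

Both class-2 excesses are $O(\hat s)$. Thus (11) and (18) give $\tau_0w_2\sim\tau_1w_2\sim\sqrt L$, and so $\tau_0/\tau_1\to1$.

By (10), $\|a\|^2=\hat s-o(\hat s)$. Combining (19) with $\|a\|\le\|(a-\tau_0\nu)_+\|+\tau_0\|\nu\|$ proves (9).

For $0\le\kappa\le1$, take $\nu=\kappa a$ and $w_2=\sqrt L$. This profile is clipped. With $\tau=t(k_2/n_2)/\sqrt L$, Lemma 1 bounds its limiting excesses by $(1-\kappa)^2$ and $\kappa^2$. Inequality (9) forces equality.

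Now let $f=f_w$. Finite excess requires $w_2>0$, since otherwise $N_f\ge n_2$. Here $K=\{v:|v_i|\le w_c\text{ on }I_c\}$, so Lemma 6 and (P1) give $J_{\mathbf k}(w)\le N_{f_w}(\mathbf k)+\frac12$ at both types. The argument above therefore applies with ν equal to the constant $w_1$.

Along a subsequence, $\tau_1w_1$ and $\tau_0w_1$ converge to the same number $t$. Then (19) and (11) give $r_1\ge t^2$ and $r_0\ge\psi(t)\ge\psi(\sqrt{r_1})$.

Lastly, for $0<t\le1$, Minkowski's inequality gives

$$1\le\sqrt{\psi(t)}+\big(\mathbb E\min(|g|,t)^2\big)^{1/2}<\sqrt{\psi(t)}+t.$$

Thus $\psi(t)>(1-t)^2$, as claimed. ■

## References

[1] J.-C. Shen, J. Zhang, E. Alsusa, and K. B. Letaief, "Compressed CSI acquisition in FDD massive MIMO: How much training is needed?" *IEEE Trans. Wireless Commun.*, vol. 15, no. 6, 2016.

[2] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, no. 3, 2014.

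[3] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Process.*, vol. 58, no. 9, 2010.

[4] M. Friedlander, H. Mansour, R. Saab, and Ö. Yılmaz, "Recovering compressively sampled signals using partial support information," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

[5] T. Tanaka and J. Raymond, "Optimal incorporation of sparsity information by weighted ℓ₁ optimization," arXiv:1001.1873.

[6] S. Oymak, M. A. Khajehnejad, and B. Hassibi, "Recovery threshold for optimal weight ℓ₁ minimization," in *Proc. IEEE ISIT*, 2012.

[7] A. Flinth, "Optimal choice of weights for sparse recovery with prior information," arXiv:1506.09054.

[8] S. Daei, F. Haddadi, and A. Amini, "Exploiting prior information in block sparse signals," arXiv:1804.08444.

[9] Y. Traonmilin, R. Gribonval, and S. Vaiter, "A theory of optimal convex regularization for low-dimensional recovery," arXiv:2112.03540.

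[10] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, vol. 50, no. 1, 2022.

[11] B. Tan, A. Yang, and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432.

[12] M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès, "SLOPE—Adaptive variable selection via convex optimization," *Ann. Appl. Stat.*, vol. 9, no. 3, 2015.

[13] W. Su and E. J. Candès, "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *Ann. Statist.*, vol. 44, no. 3, 2016.

[14] H. Hu and Y. M. Lu, "SLOPE for sparse linear regression: Asymptotics and optimal regularization," *IEEE Trans. Inf. Theory*, vol. 68, no. 11, 2022.

[15] G. Obozinski and F. Bach, "Convex relaxation for combinatorial penalties," arXiv:1205.1240.

[16] A. Rényi, "On the theory of order statistics," *Acta Math. Acad. Sci. Hungar.*, vol. 4, 1953.
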